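# Joint limits in width and batch size for neural networks trained with exact and regularized spectral optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-width theory of feature learning keeps the batch size fixed, although in practice the batch is often much larger than the width. We determine when the two limits can be exchanged, for multilayer perceptrons in the maximal update parametrization trained for a fixed number of steps. If the optimizer applies a continuous filter $\psi$ to the nonzero singular values of the gradient, the limits commute *if and only if* $\psi(0)=0$. They therefore fail to commute for Muon with exact orthogonalization, and we exhibit this failure in the expected risk after one step on a fixed one-dimensional distribution. For SGD, Adam, damped Shampoo, and Muon with finitely many Newton–Schulz iterations, a network of width $n$ trained with batch size $B$ is within $O(n^{-1/2}+B^{-1/2})$ of a single deterministic limit, with bias $O(n^{-1}+B^{-1})$. Both orders are optimal, and the constants do not depend on the data distribution or the input dimension.

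## 1. Introduction

This paper asks whether the infinite-width limit of a deep network still describes training when the batch size grows with the width. We give an exact criterion for spectral optimizers and optimal error bounds for the optimizers in common use.

Under the maximal update parametrization ($\mu$P), a deep network learns features and converges to a deterministic limit as its width $n$ grows [18, 20]. This limit underlies hyperparameter transfer from narrow to wide models [19]. It has been extended to matrix-preconditioned optimizers [8, 15] such as Shampoo [7] and Muon [9]. These derivations hold the batch size $B$ fixed, so each gradient has rank at most $B\ll n$. Language models are trained in the opposite regime, with millions of tokens per batch.

The evidence on whether this matters is mixed. Yang, Simon and Bernstein [21] assume $B=\Theta(1)$, but observe that the low-rank structure of gradient updates persists at large batch sizes. Qiu et al. [15] observe substantial deviations from $\mu$P for some preconditioned optimizers, and attribute them to the rank of the update being limited by the width instead of the batch size. To our knowledge, no existing theorem decides the question for deep nonlinear networks.

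**Contributions of this work.**

1. For SGD, Adam, Newton–Schulz Muon and damped Shampoo, we prove optimal error bounds in $n$ and $B$, with no relation imposed between them. The bound in $n$ also holds for arbitrary deterministic batches and for population gradients (Section 4).
2. We show that a spectral optimizer has a joint limit in $(n,B)$ precisely when its filter vanishes at zero. Exact Muon and undamped Shampoo with its original exponents violate this condition. In an explicit example, exact Muon deviates from its fixed-batch limit by a constant multiple of $\min(B/n,1)$ (Section 5).
3. The main tool is a limit theorem for tensor programs whose constants depend on the *depth* of the computation and not on its *length* (Section 6).

**Notation.** For $u,u'\in\mathbb R^n$, let
$$\langle u,u'\rangle=\tfrac1n\textstyle\sum_i u_iu_i',\qquad \|u\|^2=\langle u,u\rangle,\qquad u\otimes u'=\tfrac1n uu'^{\top}.$$
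The Euclidean norm is $|\cdot|$. For a matrix, $\|\cdot\|$ is the Euclidean operator norm and $\|\cdot\|_{\rm HS}$ is the Frobenius norm, so $\|u\otimes u'\|_{\rm HS}=\|u\|\|u'\|$. Entrywise products are written $\odot$, and $\mathbf 1$ is the all-ones vector. A function $\varphi$ is *polynomially smooth* if, for every $m$, its derivatives of order at most $m$ are bounded by $C_m(1+|\cdot|)^{C_m}$.

*All proofs are collected in Section 7.*

## 2. Background and previous work

A tensor program builds vectors in $\mathbb R^n$ from Gaussian inputs by entrywise maps, averaging, and multiplication by Gaussian matrices and their transposes. The master theorem [17, 20] states that coordinate averages in a *fixed* program converge as $n\to\infty$. Training with batch size $B$ is a program with at least $B$ vectors, so the theorem says nothing when $B$ grows with $n$. The usual Gaussian conditioning proof also breaks down, since $n$ products with linearly independent vectors determine a matrix completely.

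**Gaussian calculus.** Our proofs use three standard facts in place of the master theorem. Let $H$ be polynomially smooth and let $\omega$ have independent coordinates $\omega_\mu\sim\mathcal N(0,\sigma_\mu^2)$. Repeated integration by parts gives
$$\mathbb E[\omega_{\mu_1}\cdots\omega_{\mu_p}H]=\sum_{\pi}\prod_{\{a,b\}\in\pi}\sigma_{\mu_a}^2 1_{\mu_a=\mu_b}\;\mathbb E\Big[\prod_{a\text{ unpaired}}(\sigma_{\mu_a}^2\partial_{\mu_a})H\Big],\tag{2.1}$$
where $\pi$ ranges over partial pairings of $\{1,\dots,p\}$. The Poincaré inequality [14] states that, for $p\ge2$,
$$\|H-\mathbb EH\|_{L^p}\le C_p\Big\|\Big(\sum_\mu\sigma_\mu^2(\partial_\mu H)^2\Big)^{1/2}\Big\|_{L^p},\qquad C_2=1.\tag{2.2}$$
For a centered Gaussian vector whose covariance $\Sigma_\theta$ is affine in $\theta$,
$$\frac{d}{d\theta}\mathbb EH=\frac12\sum_{\mu,\mu'}\dot\Sigma_{\mu\mu'}\,\mathbb E\,\partial_\mu\partial_{\mu'}H.\tag{2.3}$$

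**Related work.** Quantitative limits for fixed programs or fixed training data appear in [20, 1, 13, 22], and finite-width effects on hyperparameter transfer are studied in [16], also for a fixed dataset. Corrections of order $1/n$ were derived by perturbative field theory in [3]. Limits for population gradients are known for two-layer networks [11], which have no hidden Gaussian matrix, and for deep linear networks [4].

Four earlier ideas enter our proofs. Minh [12] handles spectral functions of a product of two Gram matrices through the cross-covariance operator between the two feature spaces. We use this representation and its Hilbert–Schmidt bound in (3.2)–(3.3). Lemma 6.3 is a length-independent Gaussian version of the derivative bounds of Golikov and Yang [5]. The arrays of Section 6 extend the nonlinear outer products of Yang and Littwin [20]. Interpolating between a system and independent subsystems is the method of Guerra and Toninelli [6] for spin glasses.

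## 3. Networks, cross-covariance operators, and update rules

Fix a depth $L\ge2$ and a number of steps $T$. The network has parameters $U\in\mathbb R^{n\times d}$, $W^2,\dots,W^L\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$, and computes
$$h^1=Ux,\qquad a^l=\phi_l(h^l),\qquad h^{l+1}=W^{l+1}a^l,\qquad f(x)=\langle v,a^L\rangle.\tag{3.1}$$
The following conditions are always in force.

1. **Assumption 1.** Data points $z=(x,y)\in\mathbb R^d\times\mathbb R$ satisfy $|x|\le1$ and $|y|\le1$.
2. **Assumption 2.** The activations $\phi_l$ are polynomially smooth. So is the loss $\ell(\cdot,y)$, uniformly in $y$. Both $\ell$ and $\partial_1\ell$ are jointly continuous.
3. **Assumption 3.** The initial entries are independent. Those of $U_0,v_0$ are $\mathcal N(0,1)$, and those of $W_0^l$ are $\mathcal N(0,1/n)$.

**Gradients as cross-covariance operators.** Define $\chi=\partial_1\ell(f(x),y)$ and the backward vectors
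$$q^L=v,\qquad g^l=\phi_l'(h^l)\odot q^l,\qquad q^{l-1}=(W^l)^\top g^l.$$
Step $t$ uses a probability measure $\nu_t$, which may be a minibatch, a dataset, or a population. The gradient with respect to $W^l$ is
$$G_t^l=\int (\chi_tg_t^l)\otimes a_t^{l-1}\,d\nu_t.\tag{3.2}$$
For a batch of size $B$, its nonzero squared singular values are the nonzero eigenvalues of $B^{-2}$ times the product of the backward and forward Gram matrices. Those matrices grow with $B$. The operator (3.2), however, is a single average, and
$$\|G_t^l\|_{\rm HS}\le\int|\chi_t|\,\|g_t^l\|\,\|a_t^{l-1}\|\,d\nu_t\tag{3.3}$$
whatever the size of the support of $\nu_t$.

**Update rules.** With learning rates independent of $n$, training in $\mu$P reads
$$\begin{aligned}
U_{t+1}&=U_t-\eta_1\int\chi_tg_t^1x^\top d\nu_t,\qquad v_{t+1}=v_t-\eta_{L+1}\int\chi_ta_t^L\,d\nu_t,\\
W^l_{t+1}&=W_t^l-\eta_l\,Q_t(G_0^l,\dots,G_t^l).
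\end{aligned}\tag{3.4}$$
Fix coefficients $\beta_{ts}\in\mathbb R$ and $\gamma_{ts}>0$ with $\beta_{00}=\gamma_{00}=1$. Omitting the layer index, put
$$M_t=\sum_{s\le t}\beta_{ts}G_s,\qquad S_t=\sum_{s\le t}\gamma_{ts}G_sG_s^\top,\qquad S_t'=\sum_{s\le t}\gamma_{ts}G_s^\top G_s.$$
A *filter* is a continuous function $\psi:[0,\infty)\to\mathbb R$ of polynomial growth. For a singular value decomposition $M=\sum_i\sigma_iu_iw_i^\top$, set $\psi(M)=\sum_{\sigma_i>0}\psi(\sigma_i)u_iw_i^\top$. We consider the following rules, where $\epsilon>0$.

| Rule | $Q_t$ |
|---|---|
| Polynomial, including SGD with momentum | a fixed noncommutative polynomial in the $G_s,G_s^\top$ |
| Adam [10], scaled as in [20] | entries $(M_t)_{ij}\big/\big(\epsilon^2+\sum_s\gamma_{ts}(nG_s)_{ij}^2\big)^{1/2}$ |
| Newton–Schulz Muon | $\psi\big(M_t/(\epsilon^2+\lVert M_t\rVert_{\rm HS}^2)^{1/2}\big)$, with $\psi$ an odd polynomial |
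| Damped Shampoo | $(\epsilon I+S_t)^{-\alpha}M_t(\epsilon I+S_t')^{-\alpha'}$, with $\alpha,\alpha'\in[0,1)$ |
| Spectral | $\psi(M_t)$, with $\psi$ any filter |

We call the first four rules *smooth*. *Exact Muon* is the spectral rule with $\psi\equiv1$. *Undamped Shampoo* has $\epsilon=0$, with negative powers taken on the ranges. Its original exponents are $\alpha=\alpha'=1/4$.

**Definition 3.1 (Observables).** An observable $F$ is one of
$$f_T(x),\qquad\langle h_T^l(x),h_T^l(x')\rangle,\qquad\langle a_T^l(x),a_T^l(x')\rangle,\qquad\int\ell(f_T(x),y)\,d\nu_{\rm test}.$$
Its value at width $n$ after training on $\boldsymbol\nu=(\nu_0,\dots,\nu_{T-1})$ is $F_n(\boldsymbol\nu)$. We write $F_{n,B}$ when each $\nu_t$ is the empirical measure of $B$ fresh independent samples from a distribution $\nu$.

A statement is *uniform* if it holds uniformly in $d$, all data measures, and the test inputs. Constants may depend on $L$, $T$, the activations, the loss, the learning rates, and the update rule.

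## 4. Joint limit in width and batch size

**Main goal.** *We seek conditions under which $F_{n,B}$ converges to a constant as $\min(n,B)\to\infty$, regardless of the ratio $B/n$.*

### 4.1. Joint limit with smooth update rules

**Theorem 4.1 (Joint limit, smooth rules).** *Under Assumptions 1–3, let the update rule be smooth. For every observable there are numbers $F_\infty(\boldsymbol\nu)$ such that, uniformly, for all $n\ge1$ and $1\le p<\infty$,*
$$\|F_n(\boldsymbol\nu)-F_\infty(\boldsymbol\nu)\|_{L^p}\le\frac{C_p}{\sqrt n},\qquad|\mathbb EF_n(\boldsymbol\nu)-F_\infty(\boldsymbol\nu)|\le\frac Cn.\tag{4.1}$$
*Write $F_\infty(\nu)=F_\infty(\nu,\dots,\nu)$. Then, uniformly, for all $n,B\ge1$,*
$$\|F_{n,B}-F_\infty(\nu)\|_{L^p}\le C_p\Big(\frac1{\sqrt n}+\frac1{\sqrt B}\Big),\qquad|\mathbb EF_{n,B}-F_\infty(\nu)|\le C\Big(\frac1n+\frac1B\Big).\tag{4.2}$$

**Discussion.** For fixed finite batches, $F_\infty(\boldsymbol\nu)$ is the usual $\mu$P limit, by uniqueness of limits in probability. By (4.1), the width needed to approximate it does not grow with the batch or the dataset.

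Neither order in (4.2) can be improved, for any of the rules. Take $\phi_L\equiv1$, $\ell=\frac12(f-y)^2$, labels uniform on $\{\pm1\}$, $T=1$ and $\eta_{L+1}=\frac12$. Then $f_1=\frac12(\langle v_0,\mathbf 1\rangle+\bar y)$, where $\bar y$ is the mean label of the batch. Hence $\mathbb Ef_1^2=\frac14(n^{-1}+B^{-1})$, and the bias of the risk is half of this number.

### 4.2. Joint limit with approximable update rules

A rule is *approximable* if, for all $t$ and $R,\delta>0$, there is a polynomial rule $\tilde Q_t$ such that $\|Q_t-\tilde Q_t\|\le\delta$ for every $n$ and all arguments with $\max_s\|G_s\|\le R$.

**Lemma 4.2.** *Spectral rules with $\psi(0)=0$ are approximable. So is undamped Shampoo with $\alpha+\alpha'<1/2$.*

For these rules we need one further condition. It holds for tanh, softplus, GELU and SiLU with the square or logistic loss.

**Assumption 4.** The functions $\phi_l'$, $\phi_l''$ and $\partial_1^2\ell$ are bounded.

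**Theorem 4.3 (Joint limit, approximable rules).** *Under Assumptions 1–4, let the update rule be approximable. For every observable there are numbers $F_\infty(\boldsymbol\nu)$ such that, uniformly in probability,*
$$F_n(\boldsymbol\nu)\to F_\infty(\boldsymbol\nu)\ \text{ as }n\to\infty,\qquad F_{n,B}\to F_\infty(\nu)\ \text{ as }\min(n,B)\to\infty.$$

## 5. Failure of the joint limit under exact orthogonalization

Both counterexamples use one step on a fixed distribution:
$$L=2,\quad T=1,\quad d=2,\quad\phi_1=\sin,\quad\ell(f,y)=-yf,\quad (x,y)=(\tau e_1,1),\ \ \tau\sim{\rm Unif}[0,1].\tag{5.1}$$
The learning rates are $\eta_1=\eta_3=1$ and $\eta_2=\eta$.

**Theorem 5.1 (Dependence of the feature kernel on $B/n$).** *In setting (5.1), let $\phi_2=\cos$ and use the spectral rule with filter $\psi$. Let $F=\|h_1^2(e_2)\|^2$ be the second-layer kernel at the input $e_2$. As $n\to\infty$, uniformly in $B$,*
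$$\mathbb EF_{n,B}=\frac{1-e^{-2}}2\Big(1+\eta^2\psi(0)^2\min\Big\{\frac Bn,1\Big\}\Big)+o(1).\tag{5.2}$$
*For exact Muon, (5.2) holds with no error term for all $n,B$.*

When $\eta\psi(0)\ne0$, the fixed-batch limit thus gives the correct expectation in this example exactly when $B=o(n)$. Together with Theorem 4.3, this yields the criterion announced in the introduction.

**Theorem 5.2 (Characterization of spectral optimizers).** *For a spectral rule with filter $\psi$, the following are equivalent.*

*(a) $\psi(0)=0$.*

*(b) In every setting satisfying Assumptions 1–4, every $F_n(\boldsymbol\nu)$ converges in probability to a deterministic limit, uniformly in $\boldsymbol\nu$.*

*(c) In every such setting and for every fixed $\nu$, every $F_{n,B}$ converges in probability to a constant as $\min(n,B)\to\infty$.*

*For undamped Shampoo with $\alpha+\alpha'\le1/2$, each of (b) and (c) is equivalent to $\alpha+\alpha'<1/2$.*

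Theorem 5.1 uses a direction that does not occur in the training data. Feature learning creates new directions by itself, because the updated features leave the span of those from which the gradient was computed. An orthogonalized update of small rank essentially annihilates the new component, while one of full rank preserves its length. This affects the risk on the training distribution.

**Theorem 5.3 (Non-commutation for the risk of exact Muon).** *In setting (5.1), let $\phi_2(s)=s^2+c$ and use exact Muon. Let $\mathcal R_{n,B}(\eta,c)$ be the expected risk with $\nu_{\rm test}=\nu$. For all $(\eta,c)$ outside the zero set of a nonzero polynomial, both of the following hold.*

*(i) $\mathcal R_{n,B}$ has no finite limit as $\min(n,B)\to\infty$.*

*(ii) The iterated limits $\lim_B\lim_n\mathcal R_{n,B}$ and $\lim_n\lim_B\mathcal R_{n,B}$ do not both exist in $\mathbb R$ with the same value.*

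**Discussion.** In the same example, Theorem 4.1 gives a joint limit for Newton–Schulz Muon and damped Shampoo for every $(\eta,c)$. The regularization therefore changes the answer.

We do not track how our constants depend on $T$, on $\epsilon$, or on the number of Newton–Schulz iterations, and they may be large for practical choices. By (5.2), they cannot remain bounded as $\epsilon\to0$ in Shampoo with its original exponents. Our results do not cover ReLU, and they do not identify the large-batch limit of exact Muon for general networks.

## 6. Convergence of tensor programs of bounded depth

Let $P$ be a symmetric, doubly stochastic $N\times N$ matrix with entries at most $k/N$, which we call a *profile*. Norms and inner products of vectors are now normalized by $N$. The random data $\omega$ consist of matrices $W^l$ with entries $W^l_{ij}\sim\mathcal N(0,P_{ij})$ and standard Gaussian vectors $\xi_1,\dots,\xi_N$ of any common dimension, all independent. Two parameters $\lambda_1,\lambda_2\in[-1,1]$ will serve to differentiate with respect to the data.

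**Definition 6.1 (Tame expressions).** Expressions of three sorts are built recursively.

- *Vectors:* $(\xi_i\cdot x)_i$ with $|x|\le1$; the constants $\mathbf 1,\lambda_1\mathbf 1,\lambda_2\mathbf 1$; entrywise maps $\varphi(u^1,\dots,u^r)$ of vectors; and $Au$, for an operator $A$ and a vector $u$.
- *Arrays:* $(u_i)_{ij}$ and $(u_j)_{ij}$, for a vector $u$; and entrywise maps $\varphi(Y^1,\dots,Y^r)$ of arrays.
- *Operators:* $W^l$; ${\rm diag}(u)$; $[Y]:=P\odot Y$, for an array $Y$; resolvents $(I+\sum_{s\le r}[Y^s]^\top[Y^s])^{-1}$; and transposes and products of operators.

Each sort is also closed under *mixtures* $\sum_\alpha w_\alpha X_\alpha$ with deterministic weights and any finite number of terms.

A family of expressions is *tame* if the following are bounded over the family: the nesting depth, the number of matrices $W^l$, the arities $r$, the sums $\sum_\alpha|w_\alpha|$, and each smoothness constant $C_m$ of the maps $\varphi$.

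The number of terms in a mixture is unrestricted. Below, "tame" always refers to membership in such a family, and mixtures have bounded total weight. All constants depend only on the tameness bounds, on $k$, and on the indicated moment. Expressions do not refer to $N$, so they can be evaluated at any width.

**Theorem 6.2 (Length-independent master theorem).** *Let $u$ be a tame vector and let $c_n=\langle\mathbf 1,u\rangle$, evaluated with $N=n$ and $P_{ij}=1/n$. There is a number $c_\infty$ such that*
$$|\mathbb Ec_n-c_\infty|\le C/n,\qquad\|c_n-c_\infty\|_{L^p}\le C_p/\sqrt n.$$

The proof rests on three lemmas. Call a family of polynomially smooth functions of $(\omega,\lambda)$ *regular* if, for all $m\ge0$ and $p<\infty$, their partial derivatives of order $m$ in the variables $W^l_{ij},\lambda_1,\lambda_2$ are bounded in $L^p$. The bound must not depend on $N$, $P$, $\lambda$, the member of the family, or the variables chosen.

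**Lemma 6.3 (Moments).** *The entries of tame vectors and arrays are regular. A tame operator maps any vector with regular entries, whether an expression or not, to a vector with regular entries.*

Let $\tilde\omega$ be an independent copy of $\omega$ and put $\omega^s=s\omega+\sqrt{1-s^2}\,\tilde\omega$ for $s\in[0,1]$. A tame expression evaluated at $\omega^s$ is a tame expression in $(\omega,\tilde\omega)$. For vectors $u,u'$, define
$$\Gamma_s(u,u')_{ab}=\sum_\mu{\rm Var}(\omega_\mu)\,(\partial_\mu u_a)(\omega)\,(\partial_\mu u_b')(\omega^s).$$

**Lemma 6.4 (Derivatives).** *The differential of a tame vector with respect to $(W,\xi,P)$, with $P$ symmetric, is a mixture of terms*
$$A\dot W^lb,\qquad A(\dot W^l)^\top b,\qquad A(\dot\xi_i\cdot x)_i,\qquad A(\dot P\odot Y)\mathbf 1,\tag{6.1}$$
*where $A,b,Y$ are tame and $|x|\le1$. For tame $u,u'$, the matrix $\Gamma_s(u,u')$ is a tame operator in $(\omega,\tilde\omega)$.*

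**Lemma 6.5 (Decorrelation).** *Suppose that $P$ is invariant under a transitive group of permutations. Let $\zeta\in[-1,1]^N$ be deterministic with $\sum_i\zeta_i=0$. For every tame array $Y$,*
$$\Big|\frac1{N^2}\sum_{i,j}\zeta_i\zeta_j\,\mathbb EY_{ij}\Big|\le\frac CN.$$

## 7. Proofs of main results

**Proof of Lemma 6.3.** Mixtures preserve regularity by Minkowski's inequality. Polynomially smooth maps, including products, preserve it by the chain rule and Hölder's inequality. We induct on depth, treating an operator and its transpose together. The input vectors are regular. The operators ${\rm diag}(u)$, $[Y]$ and $[Y]^\top=[Y^\top]$ preserve regularity, since the rows of $P$ are probability vectors. Two cases remain.

(i) *Gaussian matrices.* Let $X_1,\dots,X_N$ be regular and $Z=\sum_jW_{ij}X_j$. A derivative of $Z$ of order $m$ is a sum of the same form, plus at most $m$ derivatives of individual $X_j$. It therefore suffices to bound $\mathbb EZ^p$ for even $p$. Expand the power and apply (2.1) with $H=X_{j_1}\cdots X_{j_p}$. The expected derivatives of $H$ are bounded by regularity. For a fixed partial pairing, each pair and each unpaired position contributes one sum $\sum_jP_{ij}=1$. Thus $\mathbb EZ^p\le C_p$. The argument for $W^\top$ is identical.

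(ii) *Resolvents.* Let $S=\sum_s[Y^s]^\top[Y^s]$ and $R=(I+S)^{-1}$. The variables
$$NS_{ij}=\sum_s\sum_mP_{mi}\,(NP_{mj})\,Y^s_{mi}Y^s_{mj}$$
are regular because $NP_{mj}\le k$. Hence every derivative of $S$ has Hilbert–Schmidt norm bounded in every $L^p$. Since $\|R\|\le1$ and $\partial R=-R(\partial S)R$, every derivative of $R$ has operator norm bounded in every $L^p$. Now
$$R=I-S+SRS,\qquad N(SRS)_{ij}=\langle NSe_i,\,R\,NSe_j\rangle.$$
By the Leibniz rule and Cauchy–Schwarz, $N(R-I)$ has regular entries. Therefore $R$ preserves regularity. ∎

**Proof of Lemma 6.4.** Let $\mathcal D$ be the class of mixtures of terms (6.1). It is closed under multiplication by tame operators. We prove three statements together by induction on depth.

1. For a vector $u$, we have $\dot u\in\mathcal D$.
2. For an array $Y$, the differential $\dot Y$ is a mixture of arrays $(Y'_{ij}\delta_i)$ and $(Y'_{ij}\delta_j)$, with $Y'$ tame and $\delta\in\mathcal D$.
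3. For an operator $A$ and any tame vector $b$, both $\dot Ab$ and $\dot A^\top b$ lie in $\mathcal D$.

Inputs, the matrices $W^l$, and mixtures are immediate. Entrywise maps, products and $Au$ follow from the chain and product rules. For diagonal operators, ${\rm diag}(\dot u)b={\rm diag}(b)\dot u$. For $[Y]$, use statement 2 and the identities
$$(\dot P\odot Y)b=(\dot P\odot(Y_{ij}b_j))\mathbf 1,\qquad[Y'_{ij}\delta_i]b={\rm diag}([Y']b)\delta,\qquad[Y'_{ij}\delta_j]b=[Y']{\rm diag}(b)\delta.$$
Resolvents follow from $\dot R=-R\dot SR$. At each stage, the new tameness bounds depend only on the previous ones. This proves (6.1).

It follows that
$$\frac{\partial u_a}{\partial W^l_{ij}}\ \text{ is a mixture of terms }A_{ai}b_j\text{ and }A_{aj}b_i,\tag{7.1}$$
and that $\nabla_{\xi_i}u_a$ is a mixture of terms $A_{ai}x$. The expressions involved do not depend on $a,i,j$. Substituting into the definition shows that $\Gamma_s$ is a mixture of operators
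$$A\,{\rm diag}(P(b\odot b'))A'^\top,\qquad A\,[b_i'b_j]\,A'^\top,\qquad(x\cdot x')AA'^\top,$$
where primed expressions are evaluated at $\omega^s$. These are tame, since $P$ is $[Y]$ for the all-ones array. ∎

**Proof of Lemma 6.5.** The entry $Y_{ij}$ is a fixed function of the $i$th entries of certain vectors, its row leaves, and the $j$th entries of others, its column leaves. Let $Y^{(s)}$ be obtained by evaluating the row leaves at $\omega$ and the column leaves at $\omega^s$. Put
$$H(s)=N^{-2}\sum_{i,j}\zeta_i\zeta_j\,\mathbb EY^{(s)}_{ij}.$$
We must bound $H(1)$. Expressions are equivariant under permutations preserving $P$. By transitivity, the joint law of the $i$th entries of the leaves does not depend on $i$. At $s=0$ the row and column leaves are independent, so $\mathbb EY^{(0)}_{ij}$ is constant in $(i,j)$. Thus $H(0)=0$.

Apply (2.3) to $(\omega,\omega^s)$. This differentiates the array once in a row leaf and once in a column leaf. By two applications of the chain rule, $H'(s)$ is a mixture of terms
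$$\frac1{N^2}\sum_i\zeta_i\,\mathbb E\sum_j\Gamma_s(u,u')_{ij}\,\zeta_jY'_{ij},$$
where $u,u'$ are leaves and $Y'$ is a tame array in $(\omega,\tilde\omega)$. For each fixed $i$, the vector $(\zeta_jY'_{ij})_j$ has regular entries, uniformly in $i$. The inner sum is the $i$th entry of its image under a tame operator, so it is bounded in $L^1$ by Lemma 6.3. Hence $|H'(s)|\le C/N$. ∎

**Proof of Theorem 6.2.** The squared gradient of $c_n$ in (2.2) equals $n^{-1}\langle\mathbf 1,\Gamma_1(u,u)\mathbf 1\rangle$. Lemmas 6.3 and 6.4 give $\|c_n-\mathbb Ec_n\|_{L^p}\le C_pn^{-1/2}$. For the means, we first prove that, for every integer $k$,
$$|\mathbb Ec_{kn}-\mathbb Ec_n|\le C_k/n.\tag{7.2}$$

Divide $N=kn$ indices into $k$ blocks of size $n$. Let $P_0$ have all entries $1/N$. Let $P_1$ have entries $1/n$ within blocks and zero elsewhere. The profiles $P_\theta=(1-\theta)P_0+\theta P_1$ satisfy the hypothesis of Lemma 6.5, and
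$$\dot P=\frac kN\sum_{m=1}^k\zeta^m(\zeta^m)^\top,\qquad\zeta^m=\mathbf 1_{\text{block }m}-\tfrac1k\mathbf 1.$$
Let $c=\langle\mathbf 1,u\rangle$ under $P_\theta$. At $\theta=0$ its mean is $\mathbb Ec_{kn}$. At $\theta=1$ every operator is block diagonal and each block is a copy of the system of width $n$, so its mean is $\mathbb Ec_n$. By (2.3),
$$\frac d{d\theta}\mathbb Ec=\mathbb E\,\partial_Pc[\dot P]+\frac12\sum_l\sum_{i,j}\dot P_{ij}\,\mathbb E\frac{\partial^2c}{\partial(W^l_{ij})^2}.$$

By (6.1), $\partial_Pc[\dot P]$ is a mixture of sums $N^{-1}\sum_{ij}\dot P_{ij}(A^\top\mathbf 1)_iY_{ij}$. Their expectations are $O(1/N)$ by Lemma 6.5.

By (7.1), $N\,\partial c/\partial W^l_{ij}$ is a mixture of products $b_ib_j'$ of entries of tame vectors. Apply (7.1) again and absorb diagonal factors into the operators. Then $N\,\partial^2c/\partial(W^l_{ij})^2$ is a mixture of terms of the forms
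$$A_{ij},\qquad A_{ii}b_j,\qquad b_iA_{jj}.$$
The first form contributes multiples of $N^{-2}\zeta^\top A\zeta=N^{-1}\langle\zeta,A\zeta\rangle$, which is $O(1/N)$ in $L^1$ by Lemma 6.3. For the second, add a new coordinate to each $\xi_i$, giving an independent standard Gaussian vector $\varrho\in\mathbb R^N$. Then
$$\mathbb E[A_{ii}b_j]=\mathbb E[\varrho_i(A\varrho)_i\,b_j].$$
The right side is the expectation of a tame array, so Lemma 6.5 applies. The third form is symmetric to the second. Integrating in $\theta$ proves (7.2).

With $k=2$, (7.2) shows that $\mathbb Ec_{2^jn}$ converges as $j\to\infty$ to a limit within $2C_2/n$ of $\mathbb Ec_n$. With $k=n$, it gives $|\mathbb Ec_{2^jn}-\mathbb Ec_{2^j}|\le C_n2^{-j}$. The limit is therefore the same for all $n$, and we call it $c_\infty$. ∎

**Proof of Theorem 4.1.** Suppose first that all measures have finite support.

(i) *Training is tame.* Take $P_{ij}=1/n$ and let $\xi_i$ be the $i$th row of $(U_0,v_0)$. Represent scalars by constant vectors, using $\langle u,u'\rangle\mathbf 1=P(u\odot u')$. An integral against a probability measure is a mixture of total weight one. By (3.2), $G_t^l=[Y]$ for the array
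$$Y_{ij}=\sum_z\nu_t(z)\,(\chi_tg_t^l)_i\,(a_t^{l-1})_j.$$
The increment of $U_tx$ is a mixture with weights $-\eta_1\nu_t(z')(x'\cdot x)$, so the input dimension plays no role. The increment of $v_t$ is also a mixture.

Polynomial rules are tame operators. Adam has the form $[\varphi(Y^0,\dots,Y^t)]$ with $\varphi$ polynomially smooth. For Newton–Schulz Muon, use $\|[Y]\|_{\rm HS}^2\mathbf 1=P[Y\odot Y]\mathbf 1$ and a polynomially smooth extension of $(\epsilon^2+s)^{-1/2}$ from $s\ge0$. For Shampoo, use
$$(I+S)^{-\alpha}=\int_0^1(I+\tau S)^{-1}\,{\rm Beta}(\alpha,1-\alpha)(d\tau),\qquad0<\alpha<1,\quad S\succeq0,$$
and temporarily replace the Beta measure by a finitely supported probability measure on $[0,1]$.

By induction on $t$, all forward vectors, backward vectors and observables are tame, with bounds independent of the data. Theorem 6.2 gives (4.1).

(ii) *Sampling.* Regard $m(\boldsymbol\nu)=\mathbb EF_n(\boldsymbol\nu)$ as a function of the masses $\nu_t(z)$, for $z$ in the support of $\nu$. Adding $\lambda_1$ and $\lambda_2$ to any two masses, possibly the same one, preserves tameness. By Lemma 6.3, all first and second partial derivatives of $m$ are uniformly bounded on the product of probability simplices.

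Let $\hat{\boldsymbol\nu}$ be the empirical measures of the samples $z_{tb}$. Replacing one sample changes $m(\hat{\boldsymbol\nu})$ by at most $C/B$. The bounded differences inequality gives
$$\|m(\hat{\boldsymbol\nu})-\mathbb Em(\hat{\boldsymbol\nu})\|_{L^p}\le C_pB^{-1/2}.$$
Put $\boldsymbol\nu=(\nu,\dots,\nu)$ and $\boldsymbol\nu^s=(1-s)\boldsymbol\nu+s\hat{\boldsymbol\nu}$, and let $\nabla_t$ be the gradient in the masses of $\nu_t$. Then
$$\mathbb Em(\hat{\boldsymbol\nu})-m(\boldsymbol\nu)=\int_0^1\frac1B\sum_{t,b}\mathbb E\big[\nabla_tm(\boldsymbol\nu^s)\cdot(\delta_{z_{tb}}-\nu)\big]\,ds.$$
Replacing $z_{tb}$ by an independent copy inside $\boldsymbol\nu^s$ makes the expectation vanish. It changes each coordinate of $\nabla_tm$ by at most $C/B$, while $\|\delta_{z_{tb}}-\nu\|_{\ell^1}\le2$. The sampling bias is therefore $O(1/B)$. Combining these bounds with (4.1), applied conditionally on the batches, gives (4.2).

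(iii) *General measures.* Push all data measures and samples forward by maps of finite range that converge uniformly to the identity. Approximate the Beta measures weakly. For fixed $n$, initialization and samples, the resulting parameters and observables converge, by induction on $t$ and compactness of the data space. Lemma 6.3 upgrades this to convergence in every $L^p$. The approximating values of $F_\infty$ form a Cauchy sequence, since they lie within $C/n$ of the corresponding means for every $n$. All the bounds, including the moment bounds for forward and backward vectors, pass to the limit. ∎

**Proof of Lemma 4.2.** If $\psi(0)=0$, its odd extension is continuous. On any bounded interval it is thus a uniform limit of odd polynomials $\tilde\psi$. The matrix $\tilde\psi(M)$ is a polynomial in $M,M^\top$, and $\|\psi(M)-\tilde\psi(M)\|\le\sup_{[0,\|M\|]}|\psi-\tilde\psi|$. Damped Shampoo is likewise approximable, by polynomial approximation of $(\epsilon+s)^{-\alpha}$.

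For undamped Shampoo, drop the index $t$ and put $\rho=\frac12(\frac12-\alpha-\alpha')>0$. Cauchy–Schwarz gives $MM^\top\preceq C^2S$ and $M^\top M\preceq C^2S'$. Hence $\|S^{-1/2}M\|\le C$ and $\|MS'^{-1/2}\|\le C$. The three-lines theorem, applied to $S^{-z/2}MS'^{-(1-z)/2}$ on the ranges, gives
$$M=S^{\alpha+\rho}ZS'^{\,\alpha'+\rho}\quad\text{with}\quad\|Z\|\le C.$$
As $\epsilon\to0$, we have $s^{\alpha+\rho}(\epsilon+s)^{-\alpha}\to s^\rho$ uniformly on bounded intervals, and similarly for $\alpha'$. The damped rule therefore converges to the undamped one, uniformly in $n$ on bounded arguments. ∎

**Proof of Theorem 4.3.** In this proof, tightness and convergence in probability are uniform in $n$, $d$, the data measures and the data point. Let $w(x)=1+\|U_0x\|$, so that $\mathbb Ew^4\le C$. Put
$$\rho_t=\sum_l\|W_t^l\|+\|v_t\|+n^{-1/2}\|U_t-U_0\|.$$
If $\rho_t\le R$, Assumption 4 gives $\|h^l\|,\|a^l\|,|f|,|\chi|\le C_Rw$ and $\|g^l\|\le C_R$. By (3.3), $\|G_t^l\|_{\rm HS}\le C_R\int w^2d\nu_t$. Approximable rules are bounded on bounded arguments, and $\rho_0$ is tight. Hence all $\rho_t$ and $\|G_t^l\|$ are tight.

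We claim that for each $t\le T$ there is a sequence of runs with polynomial rules, indexed by $m$, such that for all $s\le t$,
$$\Delta_s^m=\sum_l\|W_s^l-W_s^{l,m}\|+\|v_s-v_s^m\|+n^{-1/2}\|U_s-U_s^m\|\to0\tag{7.3}$$
in probability. These runs share the initialization and data of the original run, and their rules do not depend on $n$ or the data. The claim is trivial for $t=0$. Assume it for $t$, and fix $s\le t$.

When both runs are bounded by $R$, their values of $h^l,a^l,f,\chi$ differ by at most $C_R\Delta_s^mw$. For the backward vectors, suppose that $\|q^l-q^{l,m}\|\to0$ in probability, as is true for $l=L$. Since $\phi_l'$ is bounded and Lipschitz, for any $m_0$ we have
$$\|g^l-g^{l,m}\|\le C\|q^l-q^{l,m}\|+C\|q^l-q^{l,m_0}\|+C\|h^l-h^{l,m}\|^{1/2}\Big(\frac1n\sum_i(q_i^{l,m_0})^4\Big)^{1/4}.$$
The last factor is tight for fixed $m_0$, by Lemma 6.3. Letting $m\to\infty$ and then $m_0\to\infty$ gives $\|g^l-g^{l,m}\|\to0$, and hence $\|q^{l-1}-q^{l-1,m}\|\to0$. Thus all backward vectors converge.

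Consider the integrands defining $G_s^l$ and the increments of $v$ and $n^{-1/2}U$. Their differences between the two runs tend to zero in probability. On the event that both runs are bounded by $R$, these differences have norm at most $C_Rw^2$, which is uniformly integrable. Taking expectations on that event, and then letting $R\to\infty$, shows that the integrals converge in probability.

Now choose a polynomial $\tilde Q^j_t$ within $1/j$ of $Q_t$ on arguments of norm at most $j$. It is Lipschitz on bounded sets, uniformly in $n$. We can therefore choose $m(j)\ge j$ such that its values on the gradients of run $m(j)$ and of the original run differ by at most $1/j$, with probability at least $1-1/j$. Extending run $m(j)$ by $\tilde Q_t^j$ proves (7.3) for $t+1$.

At $t=T$, the forward bounds give $F_n^m-F_n\to0$ in probability, uniformly in $n$ and the data. Theorem 4.1 applies to each $F^m$. Letting $n\to\infty$ shows that $F_\infty^m$ is uniformly Cauchy, and we call its limit $F_\infty$. Both assertions follow from the triangle inequality and Theorem 4.1, by choosing $m$ first. For the second assertion, the approximation is applied conditionally on the batches. ∎

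In the remaining proofs, write $\xi=U_0e_1$, $W=W_0^2$, $v=v_0$ and $a(\tau)=\sin(\tau\xi)$. Since $\chi=-1$ in setting (5.1), the hidden gradient is
$$G=-\frac1B\sum_{b=1}^B\big(v\odot\phi_2'(Wa(\tau_b))\big)\otimes a(\tau_b).\tag{7.4}$$

**Lemma 7.1.** *If $\phi_2=\cos$ or $\phi_2(s)=s^2+c$, then $G$ has rank $r=\min(n,B)$ almost surely.*

*Proof.* The rank is at most $r$. The leading $r\times r$ minor is a real-analytic function of $(\xi,W,v,\tau_1,\dots,\tau_B)$ on the whole Euclidean space, and these variables have a joint density. It suffices to find one point where the minor is nonzero.

Take $v=\mathbf 1$, $W=\delta I$, $\xi_j=j$, $\tau_b=\pi b/(r+1)$ for $b\le r$, and $\tau_b=0$ otherwise. We have $\phi_2'(0)=0\ne\phi_2''(0)$. As $\delta\to0$, the leading block of $G/\delta$ therefore tends to a nonzero multiple of $VV^\top$, where $V_{jb}=\sin(\pi jb/(r+1))$. The discrete sine matrix $V$ is invertible. ∎

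**Proof of Theorem 5.1.** The update does not change $Ue_2$, which is independent of $(W,G)$. The entries of $\sin(U_0e_2)$ are independent and centered, with variance $\kappa=(1-e^{-2})/2$. Thus
$$\mathbb EF_{n,B}=\frac\kappa n\,\mathbb E\|W-\eta\psi(G)\|_{\rm HS}^2=\kappa\Big(1+\frac{\eta^2}n\,\mathbb E\sum_{\sigma_i>0}\psi(\sigma_i)^2\Big).$$
The cross term vanishes because $v\mapsto-v$ changes the sign of $\psi(G)$. For $\psi\equiv1$, Lemma 7.1 finishes the proof.

In general, there is an integer $m\ge1$ such that, for every $\delta>0$,
$$|\psi(\sigma)^2-\psi(0)^2|\le\delta+C_\delta(\sigma^2+\sigma^{2m}).$$
By (3.3), $\sum_i\sigma_i^2\le\|v\|^2$. Lemma 7.1 now bounds the error in (5.2) by $C\delta+C_\delta'/n$, uniformly in $B$. ∎

**Proof of Theorem 5.2.** Lemma 4.2 and Theorem 4.3 show that (a) implies (b) and (c).

Suppose that $\psi(0)\ne0$, and take the observable of Theorem 5.1 with $\eta=1$. For any training measure, it is at most $(\|W\|+\sup_{[0,\|v\|]}|\psi|)^2$, so it is uniformly bounded in $L^2$. Either (b) or (c) would then imply $\mathbb EF_{n,n}-\mathbb EF_{n^2,n}\to0$. By (5.2), this difference tends to $\kappa\psi(0)^2>0$, a contradiction.

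For undamped Shampoo with $\alpha+\alpha'<1/2$, use Lemma 4.2 and Theorem 4.3 again. If $\alpha+\alpha'=1/2$, the singular value decomposition shows that its first step is that of exact Muon (compare [2]), so the same counterexample applies. ∎

**Proof of Theorem 5.3.** Let $O$ be the exact Muon update of (7.4). After one step, the first-layer feature at $\tau e_1$ is
$$a_1(\tau)=\sin\big(\tau(\xi+Kv)\big),\qquad K=\frac2B\sum_b\tau_b\,{\rm diag}(\cos(\tau_b\xi))\,W^\top{\rm diag}(Wa(\tau_b)).$$
Neither $O$ nor $a_1$ depends on $(\eta,c)$. Define
$$A_{n,B}=\mathbb E\int_0^1\|a_1(\tau)\|^2d\tau,\qquad D_{n,B}=\mathbb E\int_0^1\|Oa_1(\tau)\|^2d\tau.$$
The feature $a_1$ is the same as under SGD, so Theorem 4.1 gives $A_{n,B}=A_\infty+O(n^{-1}+B^{-1})$.

(i) *Large batches.* If $B\ge n$, then $O$ is orthogonal by Lemma 7.1, and
$$D_{n,B}=A_{n,B}.\tag{7.5}$$

(ii) *Small batches.* Condition on $\xi$, $W$ and the batch. Write $a_1=\bar a+\tilde a$, where $\bar a$ is the mean over $v$. Let $\Pi$ be the orthogonal projection onto ${\rm span}\{a(\tau_b)\}$. It has rank at most $B$, does not depend on $v$, and satisfies $O^\top O\preceq\Pi$. Hence
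$$\mathbb E_v\|Oa_1\|^2\le\|\bar a\|^2+\mathbb E_v\|\Pi\tilde a\|^2=\mathbb E_v\|a_1\|^2-\mathbb E_v\|\tilde a\|^2+\mathbb E_v\|\Pi\tilde a\|^2.$$

The Jacobian of $a_1$ in $v$ is $\Lambda K$, with $\Lambda$ diagonal and $\|\Lambda\|\le1$. By (2.2),
$$\mathbb E_v\|\Pi\tilde a\|^2\le\frac1n\,\mathbb E_v\,{\rm tr}(\Pi\Lambda KK^\top\Lambda)\le\frac{\sqrt B}n\|KK^\top\|_{\rm HS}.$$
For each batch, $KK^\top$ is a tame operator independent of $v$. Lemma 6.3 gives $\mathbb E\|KK^\top\|_{\rm HS}^2=\mathbb E|KK^\top v|^2\le Cn$. Therefore $\mathbb E\|\Pi\tilde a\|^2\le C\sqrt{B/n}$.

To bound $\mathbb E\|\tilde a\|^2$ from below, let $s_j^2=\sum_iK_{ji}^2$ be the conditional variance of $(Kv)_j$. We have
$$K_{ji}=2W_{ij}\sum_mW_{im}\kappa_{jm},\qquad\kappa_{jm}=\frac1B\sum_b\tau_b\cos(\tau_b\xi_j)\sin(\tau_b\xi_m).$$
Averaging over $W$ and applying Jensen's inequality to the batch gives, for $n\ge2$,
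$$\mathbb Es_j^2\ge\frac4n\sum_m\mathbb E\kappa_{jm}^2\ge2\,\mathbb E\Big(\int_0^1\tau\cos(\tau\xi_1)\sin(\tau\xi_2)\,d\tau\Big)^2>0.$$
Also $\mathbb Es_j^4=\frac13\mathbb E(Kv)_j^4\le C$, by Lemma 6.3. The Paley–Zygmund inequality yields $\mathbb P(s_j^2\ge c_1)\ge c_1$ for an absolute constant $c_1>0$. For a standard Gaussian $Z$,
$${\rm Var}\,\sin(b+sZ)=\tfrac12(1-e^{-s^2})(1+e^{-s^2}\cos2b)\ge\tfrac12(1-e^{-s^2})^2.$$
Taking $s=\tau s_j$ gives $\mathbb E\int_0^1\|\tilde a\|^2d\tau\ge c_0$ for an absolute constant $c_0>0$. Consequently, for all $n\ge2$ and $B\ge1$,
$$D_{n,B}\le A_{n,B}-c_0+C\sqrt{B/n}.\tag{7.6}$$
By (7.5) and (7.6), $D_{n,B}$ has neither a joint limit nor equal iterated limits.

(iii) *The risk.* With squares taken entrywise,
$$f_1(\tau e_1)=\Big\langle v+c\mathbf 1+\frac1B\sum_b(Wa(\tau_b))^2,\ \big(Wa_1(\tau)-\eta Oa_1(\tau)\big)^2+c\mathbf 1\Big\rangle.$$
Thus $\mathcal R_{n,B}=-\mathbb E\int_0^1f_1(\tau e_1)\,d\tau$ lies in the space $\mathcal P$ of polynomials of degree at most three in $(\eta,c)$, and its coefficient of $\eta^2c$ is $-D_{n,B}$.

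Let $\mathcal S$ be the set of $(\eta,c)$ at which a finite joint limit exists. If no nonzero element of $\mathcal P$ vanished on $\mathcal S$, evaluations at points of $\mathcal S$ would span the dual of $\mathcal P$. Then $D_{n,B}$ would be a fixed linear combination of finitely many values $\mathcal R_{n,B}(\eta,c)$ with $(\eta,c)\in\mathcal S$. It would have a joint limit, contradicting (ii). So $\mathcal S$ lies in the zero set of a nonzero polynomial. The same argument applies to the set where the iterated limits exist and agree. The product of the two polynomials proves the theorem. ∎

## References

[1] A. Agazzi, E. Mosig García, and D. Trevisan, *Quantitative Gaussian-process limits of tensor programs*, arXiv:2607.06290, 2026.

[2] J. Bernstein and L. Newhouse, *Old optimizer, new norm: An anthology*, arXiv:2409.20325, 2024.

[3] B. Bordelon and C. Pehlevan, *Dynamics of finite width kernel and prediction fluctuations in mean field neural networks*, NeurIPS, 2023.

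[4] L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli, *Infinite-width limit of deep linear neural networks*, Comm. Pure Appl. Math., 2024.

[5] E. Golikov and G. Yang, *Non-Gaussian tensor programs*, NeurIPS, 2022.

[6] F. Guerra and F. L. Toninelli, *The thermodynamic limit in mean field spin glass models*, Comm. Math. Phys., 230, 2002.

[7] V. Gupta, T. Koren, and Y. Singer, *Shampoo: Preconditioned stochastic tensor optimization*, ICML, 2018.

[8] S. Ishikawa and R. Karakida, *On the parameterization of second-order optimization effective towards the infinite width*, ICLR, 2024.

[9] K. Jordan et al., *Muon: An optimizer for hidden layers in neural networks*, kellerjordan.github.io/posts/muon, 2024.

[10] D. P. Kingma and J. Ba, *Adam: A method for stochastic optimization*, ICLR, 2015.

[11] S. Mei, T. Misiakiewicz, and A. Montanari, *Mean-field theory of two-layers neural networks: Dimension-free bounds and kernel limit*, COLT, 2019.

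[12] H. Q. Minh, *Finite sample approximations of exact and entropic Wasserstein distances between covariance operators and Gaussian processes*, arXiv:2104.12368, 2021.

[13] E. Mosig García, *Quantitative limits of tensor programs for backward passes and gradient descent*, arXiv:2612.37191, 2026.

[14] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, Springer, 1986.

[15] S. Qiu, Z. Chen, H. Phan, Q. Lei, and A. G. Wilson, *Hyperparameter transfer enables consistent gains of matrix-preconditioned optimizers across scales*, NeurIPS, 2025.

[16] G. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, and D. Wu, *On fast hyperparameter transfer across width and training horizon*, arXiv:2612.01449, 2026.

[17] G. Yang, *Tensor programs III: Neural matrix laws*, arXiv:2009.10685, 2020.

[18] G. Yang and E. J. Hu, *Tensor programs IV: Feature learning in infinite-width neural networks*, ICML, 2021.

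[19] G. Yang et al., *Tensor programs V: Tuning large neural networks via zero-shot hyperparameter transfer*, arXiv:2203.03466, 2022.

[20] G. Yang and E. Littwin, *Tensor programs IVb: Adaptive optimization in the infinite-width limit*, arXiv:2308.01814, 2023.

[21] G. Yang, J. B. Simon, and J. Bernstein, *A spectral condition for feature learning*, arXiv:2310.17813, 2023.

[22] *Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds*, arXiv:2612.28452, 2026.
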